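# Neural networks can recover real-valued voxel densities from noisy gravimetric data only down to an explicit depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lerma Pineda and Petersen showed that neural networks can solve an inverse problem with $d$ unknowns and $D$ measurements while scaling the energy of small Gaussian noise by roughly $d/D$ times the squared Lipschitz constant of the inverse. We determine the limits of this effect for one of their examples, the gravimetric problem, on a convex body divided into voxels. For optimally placed sensors on the surface of the body, we find the exact exponential growth rate of the Lipschitz constant, excluding only planar bodies of capacity one. The constant is $D^{-1/2}e^{(\pi/8+o(1))d}$ for the unit square and $D^{-1/2}e^{(1/3+o(1))\sqrt{2\pi d}}$ for the unit cube. For uniformly random densities there is a critical depth: above it an affine map recovers the density, and below it no decoder is asymptotically better than guessing. The lower bounds also hold for sensors at a distance from the body, where we determine the exponent up to an explicit factor. Finally, deep ReLU networks overcome the barrier if the density takes only the values $0$ and $1$.

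## 1 Introduction

Deep learning is now a common tool for inverse problems, and it is important to know how much noise a learned reconstruction can tolerate. Lerma Pineda and Petersen [10] gave an encouraging answer. They restrict the forward operator to a $d$-dimensional space and take $D$ measurements, so that the inverse has a finite Lipschitz constant $C$. For small Gaussian noise $\eta$ with variance $\sigma^2$ per measurement, they construct a neural network (NN) whose squared sensitivity to the noise is of order

$$
C^2\,\frac dD\,\mathbb E|\eta|^2, \tag{1.1}
$$

up to terms involving the number of charts, the approximation accuracy, and a Gaussian tail [10, Theorem 3.9]. They expect that additional measurements also reduce $C$ [10, Remark 3.10], and they show that robust NNs can be learned from perturbed data [10, Theorem 4.3].

The constant $C$ is not estimated in [10], but its growth with $d$ decides how far these results extend to high-dimensional problems. We settle this question for the gravimetric problem of [10, Sections 2.4 and 5.4], in which a mass density is to be found from its exterior potential. The experiment in [10] uses a square divided into $2\times2$ pixels. We let the grid become fine, and we allow every convex body in every dimension.

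### 1.1 Our contribution

Let $\mathcal E\subset\mathbb R^m$, $m\ge2$, be a convex body with inradius $r$. The unknown density is constant on each of the $d$ grid cubes (*voxels*) of side $1/n$ contained in $\mathcal E$. With $\omega_{m-1}$ the volume of the unit ball of $\mathbb R^{m-1}$, set

$$
p=\frac m{m-1},\qquad \beta=\frac{\omega_{m-1}}{(2\pi)^{m-1}},\qquad \kappa=\frac1p\,\beta^{-1/(m-1)}. \tag{1.2}
$$

Thus $\kappa=\pi/2$ for $m=2$ and $\kappa=\frac43\sqrt\pi$ for $m=3$. The following is a special case of our main result, Theorem 3.6.

**Theorem 1.1.** *If $m=2$, assume that the logarithmic capacity of $\mathcal E$ is not $1$. For the best placement of $D\ge d$ sensors on $\partial\mathcal E$, the inverse of the discretized gravimetric operator has Lipschitz constant*

$$
D^{-1/2}\exp\big((\kappa+o(1))(rn)^p\big)\qquad\text{as }n\to\infty,
$$

*uniformly in $D$. The lower bound holds for every placement of sensors in a fixed bounded region outside the interior of $\mathcal E$.*

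The improvement expected in [10] therefore occurs, at the rate $D^{-1/2}$, but it has to offset a very large factor. For the unit square, no NN of any size can dampen small noise unless $D\ge e^{(\pi/8-o(1))d}$, and the constant $\pi/8$ is optimal (Corollary 3.8).

Our second result identifies the best error that training on perturbed data can reach. Put $T=\log(\sqrt D/\sigma)$, let the voxel values be independent and uniform on $[0,1]$, and suppose that $T/n^p$ has a positive limit. For well-placed surface sensors, Theorem 4.2 shows a sharp transition at a depth of $(T/\kappa)^{1/p}$ voxels. Shallower voxels are recovered by an affine map. For deeper voxels, no decoder improves asymptotically on the guess $1/2$. For the unit square with $T/d\to\tau$, the optimal mean squared error per pixel tends to

$$
\tfrac1{12}\big(1-\sqrt{8\tau/\pi}\big)_+^2 .
$$

Our third result concerns the nonlinear problem of finding a shape, which [10] mentions but does not treat. For unions of voxels and well-placed sensors, a ReLU NN with $\mathcal O(n)$ layers achieves exact recovery with high probability once $T$ exceeds a multiple of $n$. This order is optimal, whereas thresholding an affine map requires $T$ of order $n^p$ (Theorem 5.2).

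Both halves of Theorem 1.1 come from slicing the grid into parallel layers. Within a layer, the grid cannot distinguish a frequency from its aliases. The corresponding harmonic exponentials do, however, grow at different rates across the layers. Interpolating with these rates gives a harmonic function that isolates one voxel, and this proves the upper bound.

For the lower bound, we form an infinite product with a zero at each of these rates. After normalization, the product does not depend on the direction of slicing. Its Fourier coefficients define a density which, together with its potential, decays like $\exp(-\kappa|x|^p)$ in all directions. The same count of lattice points governs both constructions, which is why the constants agree.

### 1.2 Related work

#### 1.2.1 Lipschitz stability in finite dimensions

Lipschitz stability from finitely many measurements was established in [1]. For analytic problems, [2] obtains uniqueness from a number of random measurements that is linear in the dimension.

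For piecewise constant conductivities, Lipschitz stability is due to Alessandrini and Vessella [3]. Rondi [14] showed that the constant grows at least exponentially in a power of the number of cells. Such bounds rest on entropy or singular value estimates [6, 9, 11]. For gravimetry, these methods give a lower bound $\exp(c\,d^{1/(m-1)})$ without identifying the best $c$. We use Mandache's counting argument [11] in Theorem 5.2(ii).

#### 1.2.2 Potential fields and learned inversion

Uniqueness for piecewise constant sources in the related magnetic problem is studied in [4]. Depth resolution in discretized potential-field inversion is analyzed numerically in [7]. NNs are applied to gravimetry in [17, 19], and size bounds for NNs that approximate inverse maps are given in [8]. We know of no earlier determination of the constant in the exponent for voxel gravimetry, and of no upper bound of the correct order for $m\ge3$.

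#### 1.2.3 Origins of the methods

Harmonic exponentials as test functions go back to Calderón [5]. The decoder in Section 5 is a form of layer stripping [16].

The function $\Theta$ of Section 3.1 is the regularized determinant of a twisted Laplacian on a flat torus. For $m=2$, its product expansion is Kronecker's second limit formula; see [13]. Expansions of this kind in higher dimensions are classical [18]. Also for $m=2$, its Fourier coefficients are proportional to $(-1)^{x_1+x_2+x_1x_2}e^{-\pi|x|^2/2}$, the coefficients behind Perelomov's relation between coherent states [12]. We prove all properties of $\Theta$ that we use.

### 1.3 Outline

Section 2 fixes the setting. Section 3 determines the Lipschitz constant, Section 4 treats learning from perturbed data, and Section 5 treats the recovery of shapes.

## 2 The gravimetric problem on a voxel grid

### 2.1 The forward operator and the sensors

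Let $\Gamma$ be the usual fundamental solution of $-\Delta$ in $\mathbb R^m$, and let $U_\rho=\Gamma*\rho$. For $m=2$, this is the potential of [10] up to a constant factor.

Fix compact convex sets $\mathcal E\subset B$ with non-empty interior, and put

$$
S=\partial B,\qquad \gamma=\max_{y\in B}\operatorname{dist}(y,\mathcal E).
$$

The case $B=\mathcal E$, where $\gamma=0$, is allowed. **If $m=2$, we assume that the logarithmic capacity of $B$ is not $1$.** This holds for $[-\frac12,\frac12]^2$ and $[-1,1]^2$, and it is not used in the lower bounds.

Let $Q=[0,1]^m$, $Z_n=\{z\in\mathbb Z^m:(z+Q)/n\subset\mathcal E\}$, and $d=|Z_n|=(|\mathcal E|+o(1))n^m$. We identify $\rho\in\mathbb R^{Z_n}=\mathbb R^d$ with $\sum_z\rho_z\mathbf 1_{(z+Q)/n}$, and $|\rho|$ is its Euclidean norm. The *depth* of $z$ is $t(z)=\operatorname{dist}(z/n,\partial\mathcal E)\le r$.

*Sensors* are points $y_1,\dots,y_D\in B\setminus\operatorname{int}\mathcal E$, with repetitions allowed. We set

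$$
A\rho=(U_\rho(y_i))_{i=1}^D,\qquad C_A=\sup_{\rho\ne0}\frac{|\rho|}{|A\rho|}\in(0,\infty].
$$

The data are $Y=A\rho+\eta$ with $\eta\sim N(0,\sigma^2I_D)$, and $T=\log(\sqrt D/\sigma)$. A *decoder* is any measurable map $\Psi:\mathbb R^D\to\mathbb R^d$, for example the realization of an NN. NNs and their weights are understood as in [10, Definition 3.1].

Constants $c,C$ may depend on $m,\mathcal E,B$ and on other parameters that have been fixed. Unless stated otherwise, $o(1)$ refers to $n\to\infty$ and is uniform in the sensors, their number, and the decoder. We will use that two Gaussians with covariance $\sigma^2I$ and means at distance $\lambda$ have total variation distance at most $\lambda/(2\sigma)$.

**Definition 2.1.** Sensors on $S$ are *norming* if $\sqrt D\,\sup_S|U_\rho|\le d^2|A\rho|$ for all $\rho\in\mathbb R^d$.

**Lemma 2.2.** *Norming sensors exist for all $D\ge d\ge2$. For norming sensors, every linear functional $\ell$ with $|\ell(\rho)|\le K\sup_S|U_\rho|$ has the form $\ell(\rho)=h\cdot A\rho$ with $|h|\le Kd^2/\sqrt D$.*

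*Proof.* The functions $U_\rho|_S$ form a space of dimension $d'\le d$. Choose $d'$ points that maximize the absolute value of the interpolation determinant. By Cramer's rule, the Lagrange basis is bounded by $1$ on $S$. Hence $\sup_S|U_\rho|^2\le d\sum_{i\le d'}U_\rho(y_i)^2$. Using each point at least $D/(2d)$ times gives $D\sup_S|U_\rho|^2\le2d^2|A\rho|^2$.

The second claim is the Riesz representation theorem on the range of $A$. ∎

Next, we show that the potential on $S$ controls integrals against harmonic functions.

**Lemma 2.3.** *Let $B_\epsilon$ be the $\epsilon$-neighborhood of $B$. For every bounded $\rho$ supported in $\mathcal E$ and every harmonic $u$ on $\mathbb R^m$,*

$$
\Big|\int\rho u\Big|\le C_\epsilon\,\sup_{B_\epsilon}|u|\;\sup_S|U_\rho|.
$$

*Proof.* Take a smooth cutoff $\chi$ that equals $1$ near $B$ and is supported in $B_{\epsilon/2}$. Then $\int\rho u=-\int U_\rho\Delta(\chi u)$. The function $\Delta(\chi u)$ vanishes on $B$, and the interior gradient estimate bounds it by $C_\epsilon\sup_{B_\epsilon}|u|$. It remains to show that $|U_\rho|\le C_\epsilon\sup_S|U_\rho|$ on $B_\epsilon\setminus B$. For $m\ge3$, this is the maximum principle.

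For $m=2$, let $\mu$ be the equilibrium measure of $B$. It is supported on $S$, and its potential is continuous and equals a constant $u_0$ on $B$. By the capacity assumption, $u_0\ne0$. Since $u_0\int\rho=\int U_\rho\,d\mu$, we have $|\int\rho|\le C\sup_S|U_\rho|$. Now apply the maximum principle to $U_\rho-(\int\rho)U_\mu$, which vanishes at infinity. ∎

### 2.2 Layers of the grid

A *lattice direction* is a vector $\nu=q/|q|$, where $q\in\mathbb Z^m$ has non-zero entries with greatest common divisor $1$. Lattice directions are dense in the unit sphere.

Fix one, and put $a=1/|q|$, $H=\nu^\perp$, and $\Lambda=\mathbb Z^m\cap H$. Choose $b\in\mathbb Z^m$ with $q\cdot b=1$. Each $x\in\mathbb Z^m$ has a unique representation

$$
x=x'+lb,\qquad x'\in\Lambda,\quad l\in\mathbb Z,
$$

and then $\nu\cdot x=al$. We call $l$ the *layer* of $x$.

The lattice $\Lambda$ has covolume $1/a$ in $H$. Its dual $\Lambda^*=\{k\in H:k\cdot\Lambda\subset2\pi\mathbb Z\}$ therefore has covolume $(2\pi)^{m-1}a$. Let $G$ be a fundamental parallelepiped of $\Lambda^*$. Comparing volumes gives, uniformly in $\theta\in H$ and $R\ge0$,

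$$
a\,\#\{\xi\in\theta+\Lambda^*:|\xi|\le R\}=\beta R^{m-1}+\mathcal O((1+R)^{m-2}). \tag{2.1}
$$

Integration in $R$ yields

$$
a\sum_{\xi\in\theta+\Lambda^*}(R-|\xi|)_+=\frac{\beta R^m}m+\mathcal O((1+R)^{m-1}). \tag{2.2}
$$

The constant $\kappa$ enters through the identity

$$
\max_{R\ge0}\Big(Rs-\frac{\beta R^m}m\Big)=\kappa s^p\qquad(s\ge0). \tag{2.3}
$$

The maximum is attained at $R=(s/\beta)^{1/(m-1)}=\kappa ps^{p-1}$.

For $\xi\in H$, the function $e_\xi(y)=\exp(i\xi\cdot y+|\xi|\nu\cdot y)$ is harmonic. Put $w_\xi=e_\xi(b)$, so that $|w_\xi|=e^{a|\xi|}$, and $I(\xi)=\int_Qe_\xi$. For $\xi\in\theta+\Lambda^*$,

$$
\int_{x'+lb+Q}e_\xi=I(\xi)\,e^{i\theta\cdot x'}w_\xi^{\,l}. \tag{2.4}
$$

Here $I(\xi)=\prod_j(e^{\zeta_j}-1)/\zeta_j$ with $\zeta=i\xi+|\xi|\nu$. Since $|\operatorname{Re}\zeta_j|\ge a|\xi|$ and $|\zeta_j|\le2|\xi|$,

$$
|I(\xi)|\ge(4|\xi|)^{-m}\qquad\text{for }|\xi|\ge1/a. \tag{2.5}
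$$

## 3 The Lipschitz constant of the inverse operator

### 3.1 An almost invisible density

Let $c_m=2/|\mathbb S^{m-1}|$. On the torus $\mathbb R^m/2\pi\mathbb Z^m$, define

$$
L(\zeta)=-c_m\sum_{x\in\mathbb Z^m\setminus\{0\}}\frac{e^{ix\cdot\zeta}}{|x|^m},\qquad \Theta=e^L .
$$

The series converges in $L^2$, and $L$ is real and even.

**Lemma 3.1.** *The function $\Theta$ has a continuous representative, which vanishes exactly on $2\pi\mathbb Z^m$. For every lattice direction $\nu$ and all $\theta\in H$, $s\in\mathbb R$,*

$$
\Theta(\theta+s\nu)=e^{L_0(\theta)}\prod_{k\in\Lambda^*}\prod_\pm\Big(1-e^{-a|\theta+k|\pm i(as-k\cdot b)}\Big), \tag{3.1}
$$

*where $L_0$ is real, bounded, and continuous.*

*Proof.* Let $L_0$ be the contribution of the layer $l=0$ to $L$. This series converges absolutely because $\Lambda$ has rank $m-1$.

For $h>0$, the Poisson kernel $c_mh(h^2+|y|^2)^{-m/2}$ on $H$ has Fourier transform $e^{-h|\xi|}$. For $l\ge1$, Poisson summation over $\Lambda$ with $h=al$ gives

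$$
c_m\sum_{q\cdot x=l}\frac{e^{ix\cdot(\theta+s\nu)}}{|x|^m}=\frac1l\sum_{k\in\Lambda^*}\Big(e^{-a|\theta+k|+i(as-k\cdot b)}\Big)^l .
$$

The layer $-l$ gives the complex conjugate. For $\theta\notin\Lambda^*$, the partial sums of $L$ over the layers $|l|\le N$ thus converge to the logarithm of the right-hand side of (3.1). They also converge to $L$ in $L^2$, so (3.1) holds almost everywhere.

The product converges locally uniformly, so it provides the continuous representative. It vanishes exactly when $\theta=-k$ and $as-k\cdot b\in2\pi\mathbb Z$ for some $k\in\Lambda^*$. For $\zeta=\theta+s\nu$, this says that $\zeta\cdot\Lambda\subset2\pi\mathbb Z$ and $\zeta\cdot b\in2\pi\mathbb Z$, that is, $\zeta\in2\pi\mathbb Z^m$. ∎

Let $(v_x)_{x\in\mathbb Z^m}$ be the Fourier coefficients of $\Theta$. They are real, and $\Theta\ge0$ implies that $v_0>0$ and $|v_x|\le v_0$. Put $\rho^*=\sum_xv_x\mathbf 1_{x+Q}$.

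**Proposition 3.2.** *There is a continuous $V$ with $-\Delta V=\rho^*$ such that, as $|x|,|y|\to\infty$,*

$$
|v_x|\le e^{-(\kappa-o(1))|x|^p},\qquad |V(y)|\le e^{-(\kappa-o(1))|y|^p}.
$$

*Proof.* Fix a lattice direction $\nu$. We write $M(R)$ for any quantity of the form $\exp(\beta R^m/m+C(1+R)^{m-1})$.

The right-hand side of (3.1) is entire in $s$. For $|\operatorname{Im}s|\le R$, the pair of factors belonging to $\xi=\theta+k$ is bounded by $(1+e^{a(R-|\xi|)})(1+e^{-a|\xi|})$. Using $\log(1+e^u)\le u_++e^{-|u|}$, (2.1), and (2.2), we obtain $|\Theta(\theta+s\nu)|\le M(R)$. The same bound holds if the pair $k=0$ is omitted.

By periodicity,

$$
v_x=(2\pi)^{-m}\int_{[0,2\pi]^m}\Theta(\zeta+s\nu)\,e^{ix\cdot(\zeta+s\nu)}\,d\zeta
$$

for real $s$. The identity extends analytically to $s=iR$. Hence

$$
|v_x|\le M(R)\,e^{-R\nu\cdot x}. \tag{3.2}
$$

Next, let $\Theta_0(\zeta)=\Theta(\zeta)/|\zeta|^2$. For $\zeta=\theta+s\nu$, we have $|\zeta|^2=u_+u_-$ with $u_\pm=|\theta|\pm is$. The pair $k=0$ in (3.1) equals $(1-e^{-au_+})(1-e^{-au_-})$, so $\Theta_0$ is also entire in $s$. For $\operatorname{Re}u\ge-R$, we have $|(1-e^{-au})/u|\le Ce^R/(1+|u|)$. It follows that, for real $\zeta$ and $0\le R'\le R$,

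$$
\big|(\Theta_0\widehat{\mathbf 1_Q})(\zeta+iR'\nu)\big|\le M(R)\,(1+|\zeta|)^{-2}\prod_{j=1}^m(1+|\zeta_j|)^{-1}.
$$

Here factors $e^{CR}$ have been absorbed into $M(R)$. The right-hand side is integrable. Therefore

$$
V(y)=(2\pi)^{-m}\int_{\mathbb R^m}\Theta_0(\zeta)\widehat{\mathbf 1_Q}(\zeta)e^{iy\cdot\zeta}\,d\zeta
$$

is continuous. It solves $-\Delta V=\rho^*$ because $\widehat{\rho^*}=\Theta\widehat{\mathbf 1_Q}$. Moving the $s$-integration to $\operatorname{Im}s=R$ gives

$$
|V(y)|\le M(R)\,e^{-R\nu\cdot y}. \tag{3.3}
$$

Given $\epsilon>0$, choose finitely many lattice directions such that every $y$ satisfies $\nu\cdot y\ge(1-\epsilon)|y|$ for one of them. Let $R$ be the maximizer in (2.3) for $s=\nu\cdot y$. Then (3.3) gives

$$
\log|V(y)|\le-\kappa(1-\epsilon)^p|y|^p+C_\epsilon(1+|y|).
$$

The same argument applies to (3.2). Since $p>1$, the claim follows. ∎

For $z\in Z_n$, define the truncated translate $v^z=(v_{x-z})_{x\in Z_n}\in\mathbb R^d$.

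**Proposition 3.3.** *Fix $t>0$. For all sensors and all $z\in Z_n$ with $t(z)\ge t$,*

$$
|Av^z|\le\sqrt D\,\exp\big(-(\kappa t^p-o(1))n^p\big).
$$

*Proof.* The potential of $\rho^*(n\,\cdot-z)$ is $n^{-2}V(n\,\cdot-z)$. Indeed, these two functions have the same Laplacian and both vanish at infinity; for $m=2$ this uses $\int\rho^*=\Theta(0)=0$. Every sensor satisfies $|ny_i-z|\ge tn$, so Proposition 3.2 bounds this potential as required.

The voxels $x\notin Z_n$ removed by the truncation satisfy $|x-z|\ge tn-\sqrt m$. Each contributes at most $C|v_{x-z}|\log(2+|x-z|)$ to the potential on $B$. By Proposition 3.2, these contributions sum to at most $\exp(-(\kappa t^p-o(1))n^p)$. ∎

### 3.2 Harmonic functions that isolate a voxel

For $g\ge0$, set

$$
\psi_g(t)=\kappa\,(t^p+p\,g\,t^{p-1}).
$$

**Proposition 3.4.** *Fix a lattice direction $\nu$, $t>0$, and $g\ge0$. For all large $n$, there is a real harmonic function $u$ on $\mathbb R^m$ such that*

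$$
\sum_{x\in\mathbb Z^m,\ \nu\cdot x\le tn}\Big|\int_{x+Q}u-\mathbf 1_{x=0}\Big|^2\le n^{-2m}, \tag{3.4}
$$

$$
|u(y)|\le\exp\big((\psi_g(t)+o(1))n^p\big)\qquad\text{for }\nu\cdot y\le(t+g)n. \tag{3.5}
$$

*Proof.* **Choice of frequencies.** Call $\theta\in G$ *good* if

$$
\big||\theta+k|^2-|\theta+k'|^2\big|\ge n^{-7m}\quad\text{for all distinct }k,k'\in\Lambda^*\text{ with }|k|,|k'|\le n^2 .
$$

The difference is affine in $\theta$ with gradient $2(k-k')$. Each of the $\mathcal O(n^{4m})$ pairs thus excludes a set of measure $\mathcal O(n^{-7m})$. The set $G'$ of good points satisfies $|G\setminus G'|=\mathcal O(n^{-3m})$.

Let $J=\lfloor tn/a\rfloor$. For $\theta\in G'$, let $\xi_0,\dots,\xi_J$ be the shortest elements of $\theta+\Lambda^*$ among those of length at least $\log^2n$, in increasing order of length. Write $R_j=|\xi_j|$ and $w_j=w_{\xi_j}$. Only $\mathcal O(\log^{2m}n)$ shorter elements are skipped. Hence (2.1) and (2.2) give, uniformly in $\theta$ and $j$,

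$$
R_J=(\kappa pt^{p-1}+o(1))n^{p-1},\qquad a\sum_i(R_j-R_i)_+=\frac{\beta R_j^m}m+o(n^p). \tag{3.6}
$$

In particular, $R_J=\mathcal O(n)$. Since $\theta$ is good, $|R_i-R_j|\ge n^{-8m}$ for $i\ne j$.

**Interpolation.** Put $\alpha_j=\prod_{i\ne j}(1-w_j/w_i)^{-1}$ and $F_l(\theta)=\sum_j\alpha_jw_j^l$. By partial fractions,

$$
\prod_{i=0}^J\frac1{1-w/w_i}=\sum_{j=0}^J\frac{\alpha_j}{1-w/w_j}.
$$

Expanding at $w=\infty$ shows that $F_1=\dots=F_J=0$. Expanding at $w=0$ shows that $F_0=1$ and

$$
\sum_{l<0}|F_l|\le\prod_i(1-|w_i|^{-1})^{-1}-1=\mathcal O\big(ne^{-a\log^2n}\big). \tag{3.7}
$$

Define

$$
u=\operatorname{Re}\frac1{|G|}\int_{G'}\sum_{j=0}^J\frac{\alpha_j}{I(\xi_j)}\,e_{\xi_j}\,d\theta .
$$

By (2.4),

$$
\int_{x'+lb+Q}u=\operatorname{Re}\frac1{|G|}\int_{G'}e^{i\theta\cdot x'}F_l(\theta)\,d\theta .
$$

Apply Parseval's identity on $G$ in each layer $l\le J$. The layer $0$ contributes at most $|G\setminus G'|/|G|$ to (3.4). The layers $1,\dots,J$ contribute nothing. The negative layers contribute at most the square of the bound in (3.7). This proves (3.4).

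**Growth.** For $i\ne j$,

$$
|1-w_j/w_i|\ge e^{a(R_j-R_i)_+}\big(1-e^{-a|R_j-R_i|}\big).
$$

The last factor is at least $cn^{-8m}$, and $J\log n=o(n^p)$. Thus (3.6) yields $\log|\alpha_j|\le-\beta R_j^m/m+o(n^p)$. By (2.5), for $\nu\cdot y\le(t+g)n$,

$$
\log\Big|\frac{\alpha_j}{I(\xi_j)}e_{\xi_j}(y)\Big|\le\Big(R_jtn-\frac{\beta R_j^m}m\Big)+R_Jgn+o(n^p).
$$

Now (2.3) and (3.6) give (3.5). ∎

**Proposition 3.5.** *Fix $t>0$. For all large $n$ and all $z\in Z_n$ with $t(z)\le t$, there is a linear functional $\ell_z$ on $\mathbb R^d$ such that*

$$
|\ell_z(\rho)-\rho_z|\le n^{-m}|\rho|,\qquad |\ell_z(\rho)|\le\exp\big((\psi_\gamma(t)+o(1))n^p\big)\sup_S|U_\rho| .
$$

*Proof.* Fix $\epsilon>0$. A supporting hyperplane at the boundary point nearest to $z/n$ gives a unit vector $\nu_0$ with $\nu_0\cdot(y-z/n)\le t$ on $\mathcal E$. Approximate $\nu_0$ by a member $\nu$ of a sufficiently dense finite set of lattice directions, chosen independently of $z$ and $n$. Then $\nu\cdot(y-z/n)$ is at most $t+\epsilon$ on $\mathcal E$, and hence at most $t+\gamma+2\epsilon$ on $B_\epsilon$.

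Take $u$ from Proposition 3.4 with the parameters $t+\epsilon$ and $g=\gamma+\epsilon$, and put

$$
\ell_z(\rho)=n^m\int\rho(y)u(ny-z)\,dy=\sum_{x\in Z_n}\rho_x\int_{x-z+Q}u .
$$

The first estimate follows from (3.4) and the Cauchy–Schwarz inequality. Lemma 2.3 and (3.5) give the second with $\psi_{\gamma+\epsilon}(t+\epsilon)$ in place of $\psi_\gamma(t)$. Finally, let $\epsilon$ tend to zero sufficiently slowly with $n$. ∎

### 3.3 Sharp bounds and the onset of noise dampening

**Theorem 3.6.** *In the setting of Section 2.1, the following hold.*

1. *For all sensors, $\log(\sqrt D\,C_A)\ge(\kappa-o(1))(rn)^p$.*
2. *For norming sensors, $\log(\sqrt D\,C_A)\le(\kappa+o(1))(1+p\gamma/r)(rn)^p$.*
3. *If $m=2$ and $S$ is a polygon disjoint from $\mathcal E$, then for large $n$, any $D\ge d^3$ points equispaced in arc length on $S$ are norming.*

**Remark 3.7.**

1. For $B=\mathcal E$ the two bounds agree, and together with Lemma 2.2 they give Theorem 1.1. The shape of the body enters only through its inradius.
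2. For fixed $\gamma>0$ we determine the order $n^p\asymp d^{1/(m-1)}$, but not the exact constant. The ratio of our two constants tends to $1$ as $\gamma\to0$.
3. The experiment in [10, Section 5.4] has $\mathcal E=[-\frac12,\frac12]^2$, $B=[-1,1]^2$, and equispaced sensors. When its grid is refined and $D\ge d^3$, the quantity $d^{-1}\log(\sqrt D\,C_A)$ lies asymptotically between $\pi/8$ and $(1+2\sqrt2)\pi/8$.

*Proof of Theorem 3.6.* For fixed $0<t<r$ and large $n$, there is a voxel $z$ of depth at least $t$. Since $|v^z|\ge v_0$, Proposition 3.3 gives the first claim on letting $t\to r$.

For the second, apply Proposition 3.5 with $t=r$. It gives

$$
|\rho|\le\sqrt d\,\max_z|\ell_z(\rho)|+\sqrt d\,n^{-m}|\rho| .
$$

Since $\sqrt d\,n^{-m}\to0$, we conclude that

$$
|\rho|\le\exp\big((\psi_\gamma(r)+o(1))n^p\big)\sup_S|U_\rho| . \tag{3.8}
$$

Definition 2.1 now yields the second claim.

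For the third, normalize $\sup_S|U_\rho|=1$ and consider a side of $S$ on which the supremum is attained. The restriction of $U_\rho$ to this side extends holomorphically to a fixed complex neighborhood. There it is bounded by $C|\rho|$, which is at most $e^{Cd}$ by (3.8). By Bernstein's approximation theorem, it is within $1/8$ of a polynomial of degree $\mathcal O(d)$ on the side.

By Markov's inequality, this polynomial has derivative $\mathcal O(d^2)$. Hence $|U_\rho|\ge1/2$ on a segment of length at least $c/d^2$. For $D\ge d^3$ and large $n$, it follows that $|A\rho|^2\ge cD/d^2\ge D/d^4$. ∎

We say that a decoder *dampens the noise* if $\mathbb E|\Psi(Y)-\rho|^2\le\mathbb E|\eta|^2$ for all $\rho\in[0,1]^d$.

**Corollary 3.8.** *If $\mathbb E|\eta|^2<1/16$ and some decoder dampens the noise, then*

$$
D\ge\exp\big((\kappa-o(1))(rn)^p\big).
$$

*Conversely, fix $\epsilon>0$. If the sensors are norming, $n$ is large, and $D\ge\exp((\psi_\gamma(r)+\epsilon)n^p)$, then a linear decoder dampens the noise for every $\sigma$.*

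*Proof.* Choose a unit vector $e$ with $|Ae|=1/C_A$, and let $\lambda=\min\{1,\sigma C_A\}$. The densities $\frac12(\mathbf 1\pm\lambda e)$ lie in $[0,1]^d$. Their data have total variation distance at most $1/2$. For one of them, any given decoder errs by at least $\lambda/2$ with probability at least $1/4$.

Dampening therefore implies $\lambda^2/16\le D\sigma^2<1/16$. So $\lambda=\sigma C_A$ and $\sqrt D\,C_A\le4D$, and the first claim follows from Theorem 3.6.

Conversely, least squares has mean squared error at most $d\sigma^2C_A^2$. Under the stated assumptions, Theorem 3.6 gives $dC_A^2\le D$. ∎

## 4 Limits of statistical learning from perturbed data

The Lipschitz constant describes only the worst direction. Training as in [10, Theorem 4.3] minimizes an average error, which could be small despite a few unstable directions. We now compute the optimal average error. We use the following case of the Wiener–Ditkin theorem.

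**Proposition 4.1** ([15, Theorem 7.2.4]). *Suppose that the Fourier series of $v\in\ell^1(\mathbb Z^m)$ vanishes on the torus exactly at $0$. Then the finite linear combinations of translates of $v$ are dense in $\{f\in\ell^1(\mathbb Z^m):\sum_xf_x=0\}$.*

**Theorem 4.2.** *Let $\rho$ be uniform on $[0,1]^d$ and independent of $\eta$. Suppose that $T/n^p\to\tau\in[0,\infty)$, and fix $t>0$.*

*(i) If $\kappa t^p>\tau$, then for all sensors and all decoders, uniformly over $z$ with $t(z)\ge t$,*

$$
\mathbb E|\Psi_z(Y)-\rho_z|^2\ge\tfrac1{12}-o(1).
$$

*(ii) If $\psi_\gamma(t)<\tau$ and the sensors are norming, then a linear decoder satisfies $\mathbb E|\Psi_z(Y)-\rho_z|^2=o(1)$ uniformly over $z$ with $t(z)\le t$.*

*(iii) If $B=\mathcal E$ and the sensors are norming, then*

$$
\inf_\Psi\frac1d\,\mathbb E|\Psi(Y)-\rho|^2\longrightarrow\frac1{12}\,\frac{\big|\{y\in\mathcal E:\operatorname{dist}(y,\partial\mathcal E)>(\tau/\kappa)^{1/p}\}\big|}{|\mathcal E|},
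$$

*and affine decoders attain this limit.*

**Remark 4.3.** The constant guess $1/2$ has error $1/12$. By conditioning on the training set, (i) applies to every NN trained on independent data, whatever the architecture, the sample size, or the algorithm.

*Proof of Theorem 4.2.* (i) We show that the data barely change when the values of two nearby deep voxels are exchanged. Clipping does not increase the error, so we may assume that $\phi=\Psi_z-\frac12$ takes values in $[-\frac12,\frac12]$. Write $\bar\rho_x=\rho_x-\frac12$, and let $\delta_x$ denote the unit vector at $x$.

Fix $\epsilon\in(0,\frac14)$ and $x_*\in\mathbb Z^m\setminus\{0\}$, and let $z'=z+x_*$. By Lemma 3.1 and Proposition 4.1, there is a finitely supported real sequence $g$ with $\|g*v-(\delta_0-\delta_{x_*})\|_1\le\epsilon$. For large $n$, the vector $\tilde v=\sum_xg_xv^{z+x}$ is defined and satisfies

$$
\tilde v=\delta_z-\delta_{z'}+f,\qquad\|f\|_1\le\epsilon,\qquad|A\tilde v|/\sigma=o(1). \tag{4.1}
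$$

The last estimate follows from Proposition 3.3, because $g$ is fixed, $t(z+x)\ge t-o(1)$ on its support, and $\kappa t^p>\tau$.

Let $\lambda(\rho)=\rho_{z'}-\rho_z$, and let $\Pi$ exchange the coordinates $z$ and $z'$. Consider the linear map

$$
P\rho=\rho+\lambda(\rho)\tilde v=\Pi\rho+\lambda(\rho)f .
$$

Its determinant is $1+\lambda(\tilde v)=-1+\lambda(f)$. Hence $P\rho$ has a probability density bounded by $(1-\epsilon)^{-1}$. Since $\Pi\rho$ is uniform and $|\lambda(\rho)|\le1$, the vector $P\rho$ leaves the cube with probability at most $2\|f\|_1\le2\epsilon$. The laws of $P\rho$ and $\rho$ thus have total variation distance at most $4\epsilon$.

Moreover, $|(P\rho)_z-\rho_{z'}|\le\epsilon$. With absolute implied constants, we obtain

$$
\begin{aligned}
\mathbb E[\phi(Y)\bar\rho_z]&=\mathbb E\big[\phi(A\rho+\lambda(\rho)A\tilde v+\eta)\,\bar\rho_{z'}\big]+\mathcal O(\epsilon)\\
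&=\mathbb E[\phi(Y)\bar\rho_{z'}]+\mathcal O(\epsilon)+o(1).
\end{aligned}
$$

In the second step, we conditioned on $\rho$ and used (4.1) to remove the shift of the Gaussian.

Average this identity over $N$ distinct choices of $x_*$. The average of the corresponding $\bar\rho_{z'}$ has variance $1/(12N)$. Therefore

$$
|\mathbb E[\phi(Y)\bar\rho_z]|\le N^{-1/2}+\mathcal O(\epsilon)+o(1).
$$

Since $N$ and $\epsilon$ are arbitrary, the left-hand side is $o(1)$. The claim follows from $\mathbb E|\phi(Y)-\bar\rho_z|^2\ge\frac1{12}-2\,\mathbb E[\phi(Y)\bar\rho_z]$.

(ii) By Lemma 2.2, the functional of Proposition 3.5 has the form $\ell_z(\rho)=h_z\cdot A\rho$ with

$$
\sigma|h_z|\le\exp\big((\psi_\gamma(t)+o(1))n^p-T\big)\to0 .
$$

The estimate $h_z\cdot Y$ has mean squared error at most $dn^{-2m}+\sigma^2|h_z|^2=o(1)$.

(iii) Let $t_*=(\tau/\kappa)^{1/p}$. For the upper bound, use (ii) at depths up to $t_*-\epsilon$ and the guess $1/2$ elsewhere. For the lower bound, use (i) at depths at least $t_*+\epsilon$.

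The superlevel sets of $\operatorname{dist}(\cdot,\partial\mathcal E)$ in $\mathcal E$ are convex, and its level sets have measure zero. The proportions of voxels therefore converge to the corresponding proportions of volume, which are continuous in the level. Let $\epsilon\to0$. ∎

## 5 Recovery of shapes by deep neural networks

A *shape* is a vector $\rho\in\{0,1\}^d$. For shapes, an NN can round each layer of voxels to its exact value before it proceeds to the next. It then only has to separate a voxel from those beside and beneath it, and bounded frequencies suffice for this.

**Lemma 5.1.** *Let $q=(1,\dots,1)$. There is a real harmonic function $u$ on $\mathbb R^m$ with $|u(y)|\le Ce^{C|y|}$ such that the numbers $u_x=\int_{x+Q}u$ satisfy*

$$
\sum_{q\cdot x\le0}|u_x-\mathbf 1_{x=0}|\le\tfrac18 .
$$

*Proof.* Choose $\chi_0\in C_c^\infty(H)$ with $\sum_{k\in\Lambda^*}\chi_0(\cdot+k)=1$. Let $\chi$ be its translate by a vector of large length $R$, and put

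$$
u=\operatorname{Re}\frac1{|G|}\int_H\frac{\chi(\xi)}{I(\xi)}\,e_\xi\,d\xi .
$$

The growth bound follows from (2.5) and the compact support of $\chi$. By (2.4), the numbers $u_{x'+lb}$, $x'\in\Lambda$, are the real parts of the Fourier coefficients of

$$
F_l(\theta)=\sum_{\xi\in\theta+\Lambda^*}\chi(\xi)w_\xi^{\,l}.
$$

We have $F_0=1$. For $l<0$, we have $\|F_l\|_{C^m}\le C|l|^me^{-a|l|R/2}$, with $C$ independent of large $R$. On an $(m-1)$-dimensional torus, the $C^m$ norm controls the $\ell^1$ norm of the Fourier coefficients. Summing over $l<0$ and fixing $R$ large enough proves the claim. ∎

**Theorem 5.2.** *There are constants $c_*,C_*>0$, depending only on $\mathcal E$ and $B$, such that the following hold for large $n$.*

*(i) If the sensors are norming and $T\ge C_*n$, then there is a ReLU NN with $\mathcal O(n)$ layers and $\mathcal O(dD)$ weights that recovers each shape exactly with probability at least $1-e^{-n}$.*

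*(ii) If $T\le c_*n$, then for all sensors, every decoder fails on some shape with probability at least $\frac12-o(1)$.*

*(iii) Suppose that an affine map followed by coordinatewise thresholding recovers each shape with probability at least $3/4$. Then $T\ge(\kappa-o(1))(rn)^p$.*

*Proof.* (i) Let $u$ be as in Lemma 5.1, and apply Lemmas 2.3 and 2.2 to $n^mu(n\,\cdot-z)$. This gives vectors $h_z$ with

$$
h_z\cdot A\rho=\sum_{x\in Z_n}u_{x-z}\rho_x,\qquad|h_z|\le e^{C_1n}/\sqrt D .
$$

Set $C_*=C_1+1$. By Chebyshev's inequality, $\max_z|h_z\cdot\eta|\le\frac18$ with probability at least $1-64de^{-2n}\ge1-e^{-n}$.

The function $\operatorname{rd}(s)=(2s-\frac12)_+-(2s-\frac32)_+$ equals $0$ for $s\le\frac14$ and $1$ for $s\ge\frac34$. In decreasing order of $q\cdot z$, compute

$$
\hat\rho_z=\operatorname{rd}\Big(h_z\cdot Y-\sum_{x\in Z_n,\ q\cdot x>q\cdot z}u_{x-z}\hat\rho_x\Big).
$$

On the above event, if the earlier values are correct, the argument of $\operatorname{rd}$ is within $\frac18+\frac18$ of $\rho_z$. By induction, $\hat\rho=\rho$.

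The function $q\cdot z$ takes $\mathcal O(n)$ values, and each requires one layer of the NN. Computing all $h_z\cdot Y$ takes $\mathcal O(dD)$ weights, and the corrections take $\mathcal O(d^2)$. Passing values forward by $s=s_+-(-s)_+$ takes $\mathcal O(nd)$. By Theorem 3.6, $A$ is injective, so $D\ge d$ and the total is $\mathcal O(dD)$.

(ii) Let $\Omega$ be the ball of radius $r/2$ concentric with a largest ball in $\mathcal E$. At least $2^{cn^m}$ shapes are supported in $\Omega$.

For each sensor $y$, the function $\Gamma(y-\cdot)$ is harmonic and uniformly bounded on the concentric ball of radius $0.9r$. On $\Omega$, it is therefore within $C(2/3)^K$ of a harmonic polynomial of degree at most $K$. The harmonic polynomials of degree at most $K$ form a subspace of $L^2(\Omega)$ of dimension $\mathcal O(K^{m-1})$.

The projections of the shapes onto this subspace lie in a ball of fixed radius. This ball can be covered by $e^{\mathcal O(K^m)}$ sets of diameter $e^{-K}$. For $K=\lfloor c'n\rfloor$ with $c'$ small, two distinct shapes $\rho,\rho'$ project into the same set. Then

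$$
|A(\rho-\rho')|\le C\sqrt D\,(2/3)^K\le\sqrt D\,e^{-2c_*n}
$$

for a suitable $c_*>0$. If $T\le c_*n$, their data have total variation distance $o(1)$, which proves the claim.

(iii) Let $z$ have maximal depth. Suppose that $\rho_z$ is declared to be $1$ when $h\cdot Y$ exceeds a threshold. Then $h\ne0$. Put $g=A^{\mathsf T}h$.

Success with probability $3/4$ forces $g\cdot\rho$ to lie on the correct side of the threshold, at distance at least $\sigma|h|/2$, for every shape. Apply this to two shapes whose difference is $1$ at $z$ and $-\operatorname{sign}g_x$ at every $x\ne z$. We obtain

$$
g_z-\sum_{x\ne z}|g_x|\ge\sigma|h| .
$$

Since $|v^z_x|\le v^z_z=v_0$, it follows that $|h|\,|Av^z|\ge g\cdot v^z\ge v_0\sigma|h|$. Proposition 3.3, with $t\to r$, completes the proof. ∎
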